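\documentclass[twocolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Algorithmic Probability of Attractors in Minority Games\\
with Long Memory and Extreme Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the random Minority Game with two strategies per agent, real histories and step payoffs, in the waiting regime where the diversity $\rho$ of initial preferences far exceeds the population $N$. For every sufficiently large fixed memory, we prove that waiting assembles a prescribed counter machine out of the random agents. The probability is small, but does not vanish as $N$ and $\rho/N$ grow. As a result, neither the period of the attractor nor the variance of decisions has a limiting distribution. Along computable, gradually increasing sequences of parameters, the lower limit of the probability of each possible period is $2^{-K'}$ up to constant factors, where $K'$ is the Kolmogorov complexity of the period relative to the halting problem.
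\end{abstract}

\maketitle

When many adaptive agents share a scarce resource, one expects the accidents of their initial conditions to average out. The statistics of the steady state should then depend on a few parameters, and should settle down when those parameters become large. This expectation underlies the use of statistical mechanics for markets and distributed control. It is not automatic when there are many attractors, because their weights are decided by the transient dynamics.

The Minority Game \cite{cz} is a standard setting for this question. In its crowded phase the fluctuations are large \cite{savit} and depend on the initial scores \cite{hc}, and the histories tend to follow Eulerian circuits of the de Bruijn graph \cite{cm,jhj}. Wong, Lim and Gao \cite{wlg,wlg2} studied how random initial preferences reduce the fluctuations. For memory $m$ they described the attractors as de Bruijn sequences of period $2^{m+1}$. At extreme diversity they found a {\it waiting} mechanism, in which the game idles until some agent reaches the point of switching. They solved this limit for $m=1$, where the mean variance of decisions tends to $9/22$. What replaces their solution at long memory was left open.

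In this Letter, we show that at long memory the waiting regime has no limiting distribution, and we determine the lower limits of the probabilities of all periods up to constant factors. The reason is that waiting erases disorder. An agent for whom the game has waited is left exactly at her threshold, whatever her initial preference was. A succession of waits can therefore prepare a finely tuned group of agents, which then computes.

Computation has been embedded in designed dynamical systems \cite{moore} and in learning in designed games \cite{afp}. It has also been used to destroy limits, with designed interactions \cite{ch} or designed observables of random graphs \cite{ss}, and we borrow that idea. In the Minority Game, complexity measures of the time series have been studied numerically \cite{mansilla}. Here both the ensemble and the observables are those of Ref.~\cite{wlg}. The main task is to show that the random game builds the computer with a probability bounded below uniformly in the population and the diversity.

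Concretely, there are $N$ agents, and a history $\mu$ is one of the $D=2^m$ possible words formed by the last $m$ winning signs. Agent $i$ draws two independent uniform strategies $a_i,a_i'\in\{\pm1\}^D$. Each of $R$ initial virtual points is given to one of them by a fair coin. Both $N$ and $R$ are odd, and $\rho=R/N$ is the diversity. The agents are independent, and the initial history is uniform and independent of them.

Let $k_\mu$ be the number of wins of $+$ minus the number of wins of $-$ following history $\mu$. Put $\xi_i=(a_i-a_i')/2$, and let $-2\theta_i$ be the initial lead of $a_i$ over $a_i'$. The {\it preference} of agent $i$ is the half-integer $q_i=\xi_i\cdot k-\theta_i$. She is {\it on}, and uses $a_i$, if $q_i>0$. Otherwise she is {\it off} and uses $a_i'$. The sum of the strategies in use is
\begin{equation}
A(k)=b+2\sum_{i\ {\rm on}}\xi_i ,
\label{A}
\end{equation}
where $b=\sum_i a_i'$ has odd entries. At history $\mu$ the winner is $w=-\sgn A^\mu(k)$. Then $w$ is added to $k_\mu$ and appended to the history, which thus walks on the de Bruijn graph. Initially $k=0$.

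Let $T$ be the least eventual period of $(k,\mu)$, with $T=\infty$ if there is none. Over a period each history is followed equally often by both signs. The visit counts are then stationary for the simple random walk on the graph, and hence uniform. So each of the $2D$ edges is used the same number $n$ of times, and $T=2Dn$. The de Bruijn attractors have $n=1$. For $T<\infty$, the variance $\sigma^2$ of the population choosing $+$ is a quarter of the variance of $A^{\mu(t)}$ over a period.

The spacing between neighboring thresholds $\theta_i$ is of order
\begin{equation}
L=\sqrt R/N=\sqrt{\rho/N},
\end{equation}
and the waiting regime is $L\to\infty$. A {\it route} is a computable sequence of odd pairs $(N_j,R_j)$ with $N_j\to\infty$, $L_j\to\infty$ and $L_{j+1}\le2L_j$. An example is $N_j=2j+1$, $R_j=N_j^3$. Let $K'(n)$ be the length of the shortest self-delimiting program for $n$ on an optimal machine with an oracle for the halting problem \cite{lv}.

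\begin{theorem}
There is an $m_0$ such that for each $m\ge m_0$ there are $c>0$ and an infinite set $\mathcal V$ of rationals with the following property. Along every route, for all $n\ge1$,
\begin{gather}
c\,2^{-K'(n)}\le\liminf\Pr(T=2Dn)\le C\,2^{-K'(n)},\label{inf}\\
\limsup\Pr(T=2Dn)\ge c,\label{sup}
\end{gather}
where $C$ depends only on $m$ and the route. The same bounds, with $K'(v)$ in place of $K'(n)$, hold for the events $\{T<\infty,\ \sigma^2=v\}$ with $v\in\mathcal V$.
\end{theorem}

Neither $T$ nor $\sigma^2$ can converge in distribution, since by Eq.~(\ref{sup}) a limit would have infinitely many atoms of mass at least $c$. Since $\sum_n2^{-K'(n)}\le1$, the probability of period $2Dn$ fails to converge for all but finitely many $n$. Equation~(\ref{inf}) also shows a strong bias towards simple periods. For $n=2^{2^i}$ the lower limit is at least of order $i^{-2}$, whereas for most numbers of similar size it is $O(1/n)$.

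The mechanism is the content of a second theorem. A counter machine \cite{minsky} has finitely many states and finitely many nonnegative counters. A step reads the state and which counters vanish, then changes the state and adds $0$ or $\pm1$ to each counter. On input $X$, the first counter starts at $X$ and the others at $0$.

\begin{theorem}
Let $\mathcal M$ be a counter machine whose counters never exceed the input $X$, for all large $X$. For each sufficiently large $m$ there are $c>0$, $0<c_1<c_2$, $N_0$ and $L_0$ such that the following holds for $N\ge N_0$, $L\ge L_0$ and every set $I$ of integers in $[c_1L,c_2L]$. With probability at least $c|I|/L$, the game eventually simulates $\mathcal M$ on an input $X\in I$, through the circuit constructed in (a) below. In that case $T=2Dn$, where $n$ is the least eventual period of $\mathcal M$ on $X$.
\end{theorem}

The proofs have five steps. Steps (a)--(d) prove Theorem~2, and step (e) deduces Theorem~1. We write $e_\mu$ for the unit vectors, $\|\cdot\|$ for the maximum norm, and $+^j$ for a run of $j$ plus signs. Constants, including those in $O(\cdot)$, may depend on $m$ and $\mathcal M$. The positive constant $c$ may change from line to line.

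\medskip
(a) {\it The circuit.} We construct a vector $b$ with odd entries and a finite group of agents for which Eq.~(\ref{A}) simulates $\mathcal M$. The simulation must keep $k$ bounded, since any drift would eventually disturb the rest of the population.

{\it Registers.} Rewrite $\mathcal M$ as integer registers $z_1,\dots,z_r$, updated in a fixed order by rules
\begin{equation}
z_j\leftarrow\min(\ell_j,\ell_j').
\label{rule}
\end{equation}
Here $\ell_j$ and $\ell_j'$, possibly equal, are affine functions of the other registers, with coefficients $0,\pm1$ and integer constant terms.

One sweep performs one step of $\mathcal M$. It first computes the test $\min(1,z)$ for each counter $z$. It then evaluates a Boolean circuit for the transition table, using $\min(z,z')$ and $1-z$. Next it sets each counter to its saved copy, plus an increment bit, minus a decrement bit. Finally it saves the new copies and state bits. Initially the tests and logic gates are $0$ and the copies equal the counters.

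No update lowers a register by more than $1$. Only one of the initial differences $z_j-\ell_j$, $z_j-\ell_j'$ depends on $X$, namely one in the test of the first counter.

{\it Rounds.} Let $x=+^m$ and $y=-^m$, and let $\Pi$ be the path from $x$ to $y$ obtained by appending minus signs. For $1\le j\le J$, let the loop $\Gamma_j$ consist of the length-$m$ windows of the periodic word with period $+^j-$. Its {\it entry} $v_j$ is the window ending in $-+^j$. The number $J$ is fixed below and depends only on $\mathcal M$. We take $m\ge2J+3$, so that the loops and $\Pi$ are disjoint.

Edges are words of length $m+1$, and the four edges with a given middle word of length $m-1$ form an undirected closed walk. The edges of $\Pi$ and of the loops have distinct middle words. Deleting them therefore leaves the graph weakly connected, and so does deleting the self-loops at $x$ and $y$ afterwards. By the degree criterion, the remaining edges form an Eulerian trail $E$ from $y$ to $x$. It passes each vertex of each $\Gamma_j$ once.

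A {\it round} starts at $y$ and follows $E$, making zero or more tours of $\Gamma_j$ on reaching $v_j$. It then takes the self-loop at $x$, the path $\Pi$, and the self-loop at $y$. Assign the registers, in their update order, to $\Gamma_1,\dots,\Gamma_r$ in the order in which $E$ meets the entries. Relabel them so that $z_j$ belongs to $\Gamma_j$. The other loops, called {\it tags}, will be toured exactly once per round. We now choose agents so that, by induction on time, every decision follows this plan.

For a vertex $u$ of a loop or self-loop, let $\eta_u$ be the sign which continues along it. Put $f_u=\eta_ue_u$ and $\hat A^u=\eta_uA^u$, and define $\hat b^u$ likewise. The game stays on the loop exactly when $\hat A^u<0$.

{\it Workers.} On a register loop $\Gamma_j$, define heights $h_u=\eta_uk_u+{\rm const}$. Initially let $h_u=z_j+1$ if $E$ passes $u$ before $v_j$, and $h_u=z_j$ otherwise. A tour raises all heights on $\Gamma_j$ by $1$, and a departure from $u$ along $E$ lowers $h_u$ by $1$. Consequently, at each visit to $v_j$ all heights on $\Gamma_j$ are equal. At a visit to another $u\in\Gamma_j$, the difference $h_{v_j}-h_u$ is $+1$ during a tour and $-1$ along $E$.

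The register $z_j$ is stored as $h_{v_j}$. Fix a vertex $u_i\ne v_i$ on each register loop. When the game is at $v_j$ with $j\ne i$, we have $z_i=h_{u_i}-\gamma_{ij}$, where $\gamma_{ij}\in\{0,1\}$ depends only on $E$. Use this to express $\ell_j$ and $\ell_j'$ through the $h_{u_i}$. Introduce two {\it controllers} for each register, with preferences
\begin{equation}
h_{v_j}-\ell_j-\tfrac12,\qquad h_{v_j}-\ell_j'-\tfrac12 .
\end{equation}
For each $u\in\Gamma_j\setminus\{v_j\}$, introduce $W=4r+1$ {\it escorts} with preference $h_{v_j}-h_u-\frac12$. Set $\hat b^{v_j}=-1$ and $\hat b^u=W$.

At $u$, the escorts are on during a tour and off along $E$. Together with $b$ they contribute $-W$ and $+W$ respectively to $\hat A^u$. The controllers contribute at most $4r$ in modulus, so the decision is correct. At $v_j$ the escorts are off, and the game starts a tour exactly when $h_{v_j}\le\min(\ell_j,\ell_j')$. It arrives with $h_{v_j}\le\min(\ell_j,\ell_j')+1$ and leaves when equality holds. The departure lowers $h_{v_j}$ by $1$, which implements Eq.~(\ref{rule}).

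Controllers and escorts are called {\it workers}. We also allow finitely many extra workers supported on the register loops, provided that they never alter a decision and their initial preferences do not depend on $X$. Exchanging an agent's two strategies replaces $(\xi,q,b)$ by $(-\xi,-q,b+2\xi)$ and leaves $A$ unchanged. We use this to make all initial preferences of workers negative, except that of the {\it input agent}, which we make $X+{\rm const}$.

{\it Locks.} Give each worker her own tag $\Gamma_j$ and add $f_{v_j}$ to her $\xi$, keeping her initial preference. Add two {\it locks}, each with a further tag of her own. This fixes $J$. The vector $\xi$ of a lock is the sum of $f_{v_j}$ over all workers' tags and her own tag, and her initial preference is $-\frac12$. Set $\hat b^{v_j}=-3$ for the workers' tags and $-1$ for the locks' tags.

On arrival at the entry of a worker's tag, $\hat A^{v_j}\in\{-3,-1\}$. After one tour both locks are on, and $\hat A^{v_j}\in\{1,3\}$. At a lock's tag the two values are $-1$ and $1$. Thus every tag is toured once. The departure restores the preferences of the workers and locks, so the registers are unaffected.

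{\it Clocks.} The decisions on the register loops and at the tag entries are now settled. Every other vertex is left twice per round, with opposite signs, and these departures have a fixed cyclic order. Join two such vertices if their departures interlace. By a theorem of Gallai \cite{lovasz}, the vertices of any finite graph can be split into two sets, each inducing a subgraph with all degrees even. Since $x$ and $y$ are isolated, we may call the sets $V_x\ni x$ and $V_y\ni y$.

Label the departures from $V_x$ alternately up and down, with the self-loop step up. The two departures from any $\mu\in V_x$ are separated by an even number of other departures from $V_x$, so they have opposite labels. We can therefore choose $\xi^\mu=\pm1$ on $V_x$ such that $\xi^\mu w=1$ on up steps and $\xi^\mu w=-1$ on down steps. Put $\xi^\mu=0$ elsewhere, and $b^\mu=-\xi^\mu$ on $V_x$.

The agent with this vector is the $x$-{\it clock}. Her preference is $-\frac12$ before up steps and $+\frac12$ before down steps. Then $A^\mu=\xi^\mu\sgn q$ gives the correct decision throughout $V_x$. The $y$-clock is defined in the same way on $V_y$.

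This completes the circuit. Started at $y$, it performs one sweep per round. At the start of a round, $k$ and the registers determine each other. The registers after a sweep determine the new configuration of $\mathcal M$ and are determined by the old one, so they have the same least eventual period $n$ as $\mathcal M$. The first edge of $E$ is used once per round. Hence $T=2Dn$.

\medskip
(b) {\it The waiting schedule.} The circuit needs exact initial preferences, whereas random thresholds can be prescribed only to within a fraction of $L$ at bounded cost in probability. We now add {\it auxiliary} agents which make the game wait for the circuit agents one at a time.

Fix a center $k^*\in\mathbb Z^D$ and write $\kappa=(k-k^*)/L$. Each circuit or auxiliary agent will be given a nominal hyperplane $\xi\cdot\kappa={\rm const}$. In an $\epsilon$-{\it realization}, her threshold $\theta$ is any half-integer within $\epsilon L$ of its nominal value, and $A=A_0+B$ with
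\begin{equation}
A_0=b+2\sum_{\rm circuit,\ on}\xi\;-\;2\sum_{\rm auxiliary,\ off}\xi .
\label{A0}
\end{equation}
Thus $A_0$ has odd entries, and reduces to the circuit when all auxiliary agents are on. The function $B(k)$ represents the rest of the population. With $\zeta=2^{-D}/100$, we require
\begin{align}
&B=0&&\text{if }\|\kappa\|\le3,\label{B1}\\
&B^\mu\sgn\kappa_\mu\ge-M_0&&\text{if }|\kappa_\mu|\ge\zeta\|\kappa\|,\label{B2}
\end{align}
the latter throughout $\|\kappa\|\le2\sqrt N$. The constant $M_0$ depends only on $m$ and is supplied in (d). Two more histories play a special role:
\begin{equation}
p=--+^{m-2},\qquad g=-+^{m-1}.
\end{equation}
Neither lies on a loop, and $x$ can be entered only from the {\it gate} $g$.

The schedule has {\it legs} $s=1,\dots,S$. In leg $s$ the game circles a cycle $\mathcal C_s$, which is a self-loop or a tag. Its exit $o_s$ is $x$, $y$, or the entry of the tag. All odd legs are at $x$. The even legs are, in order:
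\begin{enumerate}
\item for each worker other than the input agent, one leg on her tag and then $|q|-\frac12$ legs at $y$, where $q<0$ is her required initial preference;
\item two legs on the tag of the input agent, the second of which we call leg $s_*$;
\item one leg on the tag of each lock;
\item the final leg $S$, at $y$.
\end{enumerate}

The path $P_s$ from $o_s$ to $\mathcal C_{s+1}$ is chosen as follows. From $x$ to $y$ it is $\Pi$. From $x$ to $\Gamma_j$, append the letters of $-+^j$ repeatedly until $\Gamma_j$ is first reached. From $v_j$ to $x$, append plus signs. From $y$ to $x$, let $\Gamma_j$ be the tag of the current worker; append the letters of $+^j-$ repeatedly until $v_j$ is first reached, and then append plus signs.

These paths are simple, since their windows off $\Gamma_j$ are distinguished by the lengths of their initial or final runs. Their interiors avoid $\mathcal C_s$ and $\mathcal C_{s+1}$. They meet no loop $\Gamma_i$ with $i\ne j$, because their windows do not contain $-+^i-$.

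The nominal trajectory has corners
\begin{equation}
\kappa^{(0)}=-2e_p-e_g,\qquad \kappa^{(s)}=\kappa^{(s-1)}+\delta^sd_s,
\end{equation}
where $d_s=\sum_{u\in\mathcal C_s}f_u$ and $\delta=1/(10D)$. Each leg has a {\it stopper}, whose hyperplane passes through $\kappa^{(s)}$. A worker or lock is the stopper of the first leg on her tag. The $x$-clock and $y$-clock are the stoppers of legs $S-1$ and $S$. Every other leg gets an auxiliary stopper with
\begin{equation}
\xi=f_{o_s}+f_{o_{s+1}}-e_p .
\end{equation}
A {\it switch} of leg $s\ge2$ is an auxiliary agent with $\xi=f_{o_s}\pm e_\mu$, where $\mu\notin\mathcal C_s$, whose hyperplane passes through the midpoint of the leg. The stopper and switches of leg $s$ all have $\xi\cdot d_s=1$.

For any agent, $\xi\cdot d_i$ is an integer of modulus at most $D$, and
\begin{equation}
D\sum_{i>s}\delta^i\le\delta^s/9 .
\label{lac}
\end{equation}
Hence the hyperplane of a switch of leg $s$ misses every corner, and the switch is on from $\kappa^{(s)}$ onwards. The hyperplane of the stopper of leg $s$ misses all earlier corners. If that stopper is auxiliary, she is on beyond $\kappa^{(s)}$. If she is a circuit agent, her vector vanishes at the exits of all later legs. The one exception is the input agent at leg $s_*$, and her hyperplane misses $\kappa^{(s_*)}$. Thus the stopper of leg $s$ is the only agent with $\xi^{o_s}\ne0$ whose hyperplane contains $\kappa^{(s)}$.

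We choose the switches so that the following hold near each corner $\kappa^{(s)}$, $s\ge1$.

(i) While the stopper is off, $\hat A_0^{o_s}=-1$.

(ii) At the other vertices of $\mathcal C_s$ and the interior vertices of $P_s$, the sign of $A_0$ selects the next edge of $\mathcal C_s$ or $P_s$, whatever the states of the stopper and the circuit agents.

For $s=S$ all auxiliary agents are on, so (i) holds by the construction of the $y$-clock, and (ii) is empty. Now take $s=S-1,\dots,1$ in turn. The vertices in (i) and (ii) lie outside $\mathcal C_{s+1}$. Adding a switch to leg $s+1$ changes $A_0$ near $\kappa^{(s)}$ by $\pm2$ at any chosen one of them, and otherwise only at $o_{s+1}$. By Eq.~(\ref{A0}) it changes nothing at later corners. Finitely many switches therefore achieve (i) and (ii).

\medskip
(c) {\it Capture.} The game starts at a distance of order $\sqrt N$ in the variable $\kappa$, and has to be led to the first leg. Let $M$ be an even integer larger than $M_0+\sup\|A_0\|$, where the supremum is over all states of the agents introduced so far. Add the auxiliary agents of Table~\ref{tab}. By Eq.~(\ref{lac}) they are all on from $\kappa^{(1)}$ onwards, so (i) and (ii) still hold.

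\begin{table}[h]
\caption{\label{tab}Agents used for capture. The rows containing $\mu$ are repeated for each $\mu\ne x,g,p$.}
\begin{tabular}{llcl}
\hline
Role & $\xi$ & Number & Hyperplane through\\
\hline
pin & $e_x+e_\mu$ & $M$ & $0$\\
pin & $-e_g$ & $M$ & $0$\\
pin & $e_x$ & $6MD$ & $0$\\
closer & $e_g-e_p$ & $M$ & $0$\\
loader & $-e_x-e_p$ & $3MD$ & $\kappa^{(0)}/2$\\
opener & $e_x-e_g-e_p$ & $M$ & $\kappa^{(0)}$\\
balancer & $e_x-e_\mu-e_p$ & $M/2$ & midpoint of leg 1\\
balancer & $e_x+e_g-e_p$ & $M/2$ & midpoint of leg 1\\
\hline
\end{tabular}
\end{table}

\begin{lemma}
Let $\epsilon$ be small enough and $L\ge1/\epsilon$. Start an $\epsilon$-realization from any history and any point with
\begin{equation}
\sqrt N\le\kappa_p\le2\sqrt N,\quad|\kappa_\mu|\le\zeta\sqrt N\ \ (\mu\ne p).
\label{start}
\end{equation}
Then the game reaches the initial state of the circuit, with input $X=\delta^{s_*}L+O(\epsilon L)$. Afterwards all auxiliary agents stay on and $\|\kappa\|\le3$. Within such realizations, raising the threshold of the stopper of leg $s_*$ by $1$ raises $X$ by $1$.
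\end{lemma}

The constants in the lemma and its proof do not depend on $\epsilon$, $N$ or $L$. We follow the game through three stages.

{\it Approach.} Suppose that the agents in the table with $\xi^p=-1$ are off. Then the table contributes at least $M$ to $A^p$. Its contribution to $A^\mu$ for $\mu\ne p,x$ has the sign of $\kappa_\mu$ and modulus $M$ whenever $|\kappa_\mu|>|\kappa_x|+\epsilon$.

At $x$, the loaders contribute $6MD$. The pins with $\xi=e_x$ contribute $0$ for $\kappa_x>\epsilon$ and $-12MD$ for $\kappa_x<-\epsilon$. The other rows contribute between $-4MD$ and $0$. So for $|\kappa_x|>\epsilon$ the total has the sign of $\kappa_x$ and modulus at least $M$. By the choice of $M$, each of these contributions decides the sign of $A^\mu$ when $B=0$, or when Eq.~(\ref{B2}) applies and $\kappa_\mu$ has the same sign.

Assume that at some time, for some $\lambda\in[2\epsilon/\zeta,2\sqrt N]$,
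\begin{equation}
\begin{gathered}
\lambda-1/L<\kappa_p\le\lambda,\qquad|\kappa_x|\le4\zeta\lambda,\\
|\kappa_\mu|\le12\zeta\lambda\quad(\mu\ne p,x).
\end{gathered}
\label{cone}
\end{equation}
We show that the same holds later with $\lambda/2$. While $\kappa_p>\lambda/2$ and the last two bounds hold, every auxiliary agent with $\xi^p=-1$ is off. Indeed her nominal hyperplane has a nonnegative constant, and $\xi\cdot\kappa\le24\zeta\lambda-\lambda/2<-\epsilon$. Thus visits to $p$ lower $\kappa_p$. Visits to $x$ move $\kappa_x$ towards zero if $|\kappa_x|\ge\zeta\lambda$, and visits to any other $\mu$ do the same for $\kappa_\mu$ if $|\kappa_\mu|\ge5\zeta\lambda$. The two bounds therefore persist.

The vertex $p$ keeps being visited. Otherwise, since all other coordinates are bounded, the set of vertices visited infinitely often would be closed under both successors, and would contain $p$. So $\kappa_p$ reaches $\lambda/2$.

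Let $n_\mu$ count the departures from $\mu$ up to that time. Then $n_p\ge\lambda L/2-1$, and each edge leaving $\mu\ne p$ is used at least $(n_\mu-24\zeta\lambda L)/2$ times. Every vertex can be reached from $p$ without the unused edge $p\to g$, since that edge can be bypassed by appending $-+-+^{m-1}$. Following a simple path from $p$ gives
\begin{equation}
n_\mu\ge2^{-D}n_p-24\zeta\lambda L-2\ge12\zeta\lambda L .
\end{equation}
These visits suffice to bring $|\kappa_x|$ below $2\zeta\lambda$ and the other $|\kappa_\mu|$ below $6\zeta\lambda$, where they stay. This is Eq.~(\ref{cone}) for $\lambda/2$. Starting from Eq.~(\ref{start}) and iterating, we reach $\kappa=O(\epsilon)$. From now on $B=0$.

{\it Gate.} As long as the balancers are off and $\kappa_x=O(\epsilon)$, the history $p$ is always followed by $-$, and all coordinates except $\kappa_p$ and $\kappa_g$ stay $O(\epsilon)$. We compare the rates of visits to $p$ and $g$ under these conditions.

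Let $\#(u)$ count the occurrences of a word $u$ among the winners during this stage. If $u$ has length at most $m$ and is not a suffix of $p$, $g$ or $x$, then $\#(u\pm)=\#(u)/2+O(\epsilon L)$. This applies to $u=-$ and to all words $\pm-+^i$, $0\le i\le m-2$, other than $p$. Put $\tilde p=+-+^{m-2}$. Up to errors $O(\epsilon L)$,
\begin{equation}
\begin{gathered}
\#(+-)=\#(-+)=\#(--),\\
\#(\tilde p)=2^{2-m}\#(+-)=\#(p).
\end{gathered}
\end{equation}
The gate is entered only from $\tilde p$, so
\begin{equation}
\#(g)=\#(p)/2+O(\epsilon L).
\label{rate}
\end{equation}

Put $\tau=-\kappa_p$. The coordinate $\kappa_x$ is held at $O(\epsilon)$ while the loaders are off, that is, until $\tau=1-O(\epsilon)$. By Eq.~(\ref{rate}), the closers have $\xi\cdot\kappa\ge\tau/2-O(\epsilon)$. They are all on once $\tau$ exceeds a large multiple of $\epsilon$. The table then contributes at least $M$ to $A^g$ while the openers are off. So $g$ is followed by $-$, the history $x$ is no longer entered, and $\kappa_g=-\tau/2+O(\epsilon)$.

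The game thus follows the segment from $0$ to $\kappa^{(0)}$ within $O(\epsilon)$, and the conditions assumed above persist. It cannot stall. If visits to $p$ ceased, the same counts would show that $-$ wins finitely often, and the game would stay at $x$, which is either held or not entered.

The loaders turn on at $\tau=1+O(\epsilon)$, and the openers at $\tau=2+O(\epsilon)$. When all openers are on, the table contributes $-M$ to $A^g$. At the next visit to $g$ at the latest, the game enters $x$. By Eq.~(\ref{rate}) it does so with $\kappa=\kappa^{(0)}+O(\epsilon)$.

{\it Waiting.} Suppose that the game is on $\mathcal C_s$ with $\kappa=\kappa^{(s-1)}+O(\epsilon)$. Consider the walk which circles $\mathcal C_s$ until the stopper turns on. Her preference starts at $-\delta^sL+O(\epsilon L)$ and rises by $1$ per tour, so this walk ends within $O(\epsilon)$ of $\kappa^{(s)}$.

If an agent's vector has just one nonzero entry on $\mathcal C_s$, say at $u$, her contribution to $\hat A^u$ is nondecreasing along the walk. Every agent has at most one such entry, except for the clocks when $\mathcal C_s$ is a tag. In that case the clocks do not contribute at $o_s$, and (ii) allows for them elsewhere. By (i) and (ii), $\hat A^u<0$ at every step of the walk, so the game does follow it.

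For $s<S$, the game then returns to $o_s$, finds $\hat A^{o_s}=1$, and leaves. {\it The preference of the stopper is now exactly $-\frac12$, whatever her threshold was.} Condition (ii) takes the game along $P_s$ to the next leg.

After the leg on her tag, a worker other than the input agent is affected only by the $|q|-\frac12$ later paths through that tag. Each lowers her preference by $1$, so she ends at the required value $q$. The locks stay at $-\frac12$ after their legs. The $x$-clock equals $+\frac12$ before the exit from leg $S-1$, and evolves along $\Pi$ as in a round. Leg $S$ ends at $y$ with the $y$-clock at $+\frac12$. The input agent has preference $\delta^{s_*}L+O(\epsilon L)$. This is the initial state of the circuit, with $X$ as claimed.

The stopper of leg $s_*$ has $\xi^p=-1$ and $\xi\cdot d_i\ge0$ for all $i$, so she is off at all times before the end of that leg. Raising her threshold by $1$ leaves the earlier trajectory unchanged and adds one tour to the leg. This raises $X$ by $1$.

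During the computation, $k$ moves by at most $X+O(1)\le2\delta^4L$ on the register loops, and by $O(1)$ elsewhere. The only auxiliary agents with entries on register loops are pins and balancers. Each has one such entry, and preference at least $\delta L/4$. So all auxiliary agents stay on, and $\|\kappa\|\le3$. This proves the lemma.

\medskip
(d) {\it Sampling.} It remains to find a realization in the random population. Fix $\epsilon$ as in the lemma. We prescribe the threshold of the stopper of leg $s_*$ to within $\epsilon L$, and all other thresholds to within $\epsilon'L$, where $\epsilon'$ is a small enough multiple of $\epsilon$. Apply the lemma first with $\epsilon'$, placing that stopper at her nominal position, and then with $\epsilon$. Given everything else, each integer $X$ within $\epsilon L/3$ of $\delta^{s_*}L$ results from one allowed value of her threshold. This defines $c_1$ and $c_2$.

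Fix a center $k^*$ for which $k=0$ satisfies Eq.~(\ref{start}). There are at least $c(\sqrt NL)^D$ such centers. Put $\vartheta_i=\theta_i-\xi_i\cdot k^*$, and call agent $i$ {\it near} if $|\vartheta_i|\le2D\sqrt NL$ and {\it far} otherwise. Given her strategies, Stirling's formula shows that each half-integer in the near range has probability
\begin{equation}
\frac{\beta}{NL}\,[1+O(1/N)],\qquad\beta=\sqrt{2/\pi}.
\label{flat}
\end{equation}
Let $n_0$ be the number of circuit and auxiliary agents. Choose $n_0$ members of the population for these roles, and call the others the background.

{\it Background.} With probability at least $c$, no background agent has $|\vartheta_i|\le3DL$. Condition on this, and let $B(k)$ be the change in the background's contribution to $A$ between $k^*$ and $k$. Then Eq.~(\ref{B1}) holds.

Let $F_\xi(h)$ be the number of background agents with vector $\xi$ and with $\vartheta_i$ between $0$ and $hL$, multiplied by $\sgn h$. Then
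\begin{equation}
B=2\sum_\xi\xi\,F_\xi(\xi\cdot\kappa).
\end{equation}
For $|h|\le2D\sqrt N$, the variable $F_\xi(h)$ is binomial up to sign, with mean $\beta\pi_\xi h+O(1)$, where $\pi_\xi$ is the probability of $\xi$. Once $N\ge n_0^2$, this error bound depends only on $m$.

Fix $\gamma>0$. Sum Chernoff bounds over integers $h$ and interpolate by monotonicity. This gives an $M_1$, depending only on $m$ and $\gamma$, such that with probability at least $1/2$,
\begin{equation}
|F_\xi(h)-\beta\pi_\xi h|\le\gamma|h|+M_1
\label{lln}
\end{equation}
for all $\xi$ and all $h$ in this range. Since $2\sum_\xi\pi_\xi\,\xi\xi^{\sf T}$ is the identity matrix,
\begin{equation}
\|B-\beta\kappa\|\le2\cdot3^D(\gamma D\|\kappa\|+M_1).
\end{equation}
Taking $2\cdot3^D\gamma D=\beta\zeta$ gives Eq.~(\ref{B2}) with $M_0=2\cdot3^DM_1$. This constant depends only on $m$, as required in (b). Equation~(\ref{lln}) also shows that there are $O(\sqrt N)$ near agents.

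{\it Chosen agents.} By Eq.~(\ref{flat}), each chosen agent other than the stopper of leg $s_*$ has the required vector and threshold window with probability at least $c/N$. Given these agents, the background and the initial history, that stopper has the required vector and a threshold producing $X\in I$ with probability at least $c|I|/(NL)$. Here $X$ is computed from $A_0+B$, and does not depend on the data of the far agents.

{\it Far agents.} So far $A-A_0-B$ is a constant vector, and we need it to vanish. Condition on the identities and data of all near agents. The $N'=N-O(\sqrt N)$ far agents are independent. Their strategies in use at $k^*$ must sum to a given vector $Y$ with $\|Y\|=O(\sqrt N)$. The entries of $Y$ have the parity of $N'$, since $N$ and the entries of $A_0$ are odd.

The strategy an agent uses at $k=0$ is uniform. A far agent uses the same strategy at $k^*$, and being far has probability $1-O(N^{-1/2})$. The law $\nu$ of her strategy is therefore $2^{-D}+O(N^{-1/2})$ at each point.

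For exactly uniform strategies, the coordinates of the sum are independent simple random walks, and the sum equals $Y$ with probability at least $cN^{-D/2}$. Conditional on that event, one summand has independent coordinates with means $Y_\mu/N'$. Its law $\nu'$ is again $2^{-D}+O(N^{-1/2})$. By Jensen's inequality, replacing the uniform law by $\nu$ multiplies the probability by at least
\begin{equation}
\exp\Big[N'\sum_a\nu'(a)\ln\big(2^D\nu(a)\big)\Big]\ge c .
\end{equation}
The last bound holds because the terms of first order in $\nu-2^{-D}$ sum to zero against the uniform law, leaving $O(1/N)$.

{\it Counting centers.} There are at least $cN^{n_0}$ ways to assign the roles. A sample is counted at most $n_0!$ times, since the chosen agents are exactly those with $|\vartheta_i|\le3DL$. Hence the event $\mathcal E(k^*)$ that the game is a realization centered at $k^*$, with input in $I$, has probability at least $c(|I|/L)N^{-D/2}$. Summing over centers,
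\begin{equation}
\sum_{k^*}\Pr\mathcal E(k^*)\ge c\,(|I|/L)\,L^D .
\end{equation}
On $\mathcal E(k^*)$ the trajectory eventually stays within $3L$ of $k^*$. So at most $(6L+1)^D$ of these events can occur together, and their union has probability at least $c|I|/L$. This proves Theorem~2.

\medskip
(e) {\it The program.} We apply Theorem~2 to a single machine, which fixes $m_0$. On a large input $X$ it first computes a positive integer $n(X)$.

For odd $X$, let $n(X)-1$ be the exponent of $2$ in the integer $\lfloor\log_2\log_2X\rfloor$. This needs only repeated halving.

For even $X$ we use the idea behind Muchnik's theorem on limit frequencies \cite{muchnik,bmsv}. In stage $t=1,2,\dots$, simulate $t$ steps of the optimal machine defining $K'$. Supply the binary digits of $X/2$, least significant first, as its program. Answer each oracle query by testing for halting within $t$ steps. Record the output, or $1$ if there is no positive integer output. Stop as soon as a working counter reaches $X$, and let $n(X)$ be the record of the last completed stage.

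The stopping condition is detected by storing with each working counter its complement to $X$. It is eventually met because $t$ is stored. Extracting digits needs only values up to $X/2$, and all other working values in stage $t$ are bounded in terms of $t$. Hence the number of completed stages tends to infinity with $X$.

Having found $n=n(X)$, the machine clears its other counters and enters a cycle of least period $n$. For $n=1$ it stands still. For $n\ge2$ it moves $\lfloor n/2\rfloor-1$ units back and forth between two counters, with one extra step at each turn and one idle step per cycle if $n$ is odd. No counter ever exceeds $X$.

{\it Periods.} A shortest program for $n$ makes finitely many oracle queries, so it is simulated correctly in all late stages. Thus $n(X)=n$ for all large $X$ in one residue class modulo $2^{K'(n)+1}$. Taking for $I$ the part of this class in $[c_1L,c_2L]$ gives the lower bound in Eq.~(\ref{inf}).

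For each $n$ there are infinitely many $i$ such that $n(X)=n$ for all odd $X$ in $[2^{2^i},2^{2^{i+1}})$. Along a route, $[c_1L_j,c_2L_j]$ lies inside such an interval infinitely often. Taking for $I$ its odd members gives Eq.~(\ref{sup}).

For the upper bound we use Theorem~2.1 of Ref.~\cite{bmsv}, in the following form. If the nonnegative functions $Q_j$ are lower semicomputable uniformly in $j$, and $\sum_nQ_j(n)\le1$, then $\liminf_jQ_j(n)\le C2^{-K'(n)}$ with $C$ independent of $n$. At each point of a route the game has finitely many samples, with rational probabilities. The event $T=2Dn$ is certified by running a sample until its state repeats. So the result applies to $Q_j(n)=\Pr(T=2Dn)$. It applies equally to $\Pr(T<\infty,\sigma^2=v)$ as a function of the rational $v$.

{\it Variances.} On the final cycle the registers, and hence the preferences of the circuit agents, depend on $X$ only through $n$. So $\sigma^2$ equals a rational $v_n$ computable from $n$. We must ensure that $v_n$ takes infinitely many values.

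Include a logic gate $z_j$ which equals $1$ at exactly one step of each final cycle with $n\ge2$. Add two extra workers, each with her own tag. Each is either {\it active}, with preference $h_{v_j}-\frac32$, or {\it idle}, with preference $-\frac32$, before the tag is attached. This gives four circuits. An idle worker is never on. An active worker is on at $v_j$ only when $h_{v_j}=2$, and then the game leaves the loop anyway. All four circuits therefore produce the same winners.

On the final cycle, an active worker adds to $A^{\mu(t)}$ a term $Z_1(t)$ or $Z_2(t)$ with values in $\{0,\pm2\}$. It is nonzero at most twice per period, once at $v_j$ and once at her tag. The two terms are nonzero together exactly once, with equal values. Marking active workers by superscripts,
\begin{equation}
\begin{split}
v_n^{11}-v_n^{10}-v_n^{01}+v_n^{00}&=\tfrac12\,{\rm Cov}(Z_1,Z_2)\\
&=2/T+O(T^{-2}),
\end{split}
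\end{equation}
with $T=2Dn$. The right side takes infinitely many values, so $v_n$ does too for at least one of the four circuits. Use that circuit, and let $\mathcal V$ be its set of values.

For $v\in\mathcal V$, the least $n$ with $v_n=v$ is computable from $v$, so $K'(n)\le K'(v)+O(1)$. The events used for the two lower bounds on $\Pr(T=2Dn)$ also give $\sigma^2=v$. This completes the proof of Theorem~1.

\medskip
These results have definite limits. We have not optimized $m_0$, and the construction gives a very large value for it and a very small value for $c$. The effect need not be visible in simulations, and it does not conflict with the solution for $m=1$ in Ref.~\cite{wlg}. The memory is fixed as $N$ grows, and the proof uses real histories throughout, so it does not cover the exogenous game. We have also not decided whether the sample mean of $\sigma^2$ converges. Its distribution does not, but oscillations from different attractors might cancel in the mean.

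In summary, we have studied the waiting regime of the random two-strategy Minority Game at large fixed memory. Every multiple of the de Bruijn period retains a positive probability as the population and the diversity grow. The lower limit of that probability is set, up to constant factors, by the length of the shortest description of the period relative to the halting problem. The upper limits are bounded below uniformly, so there is no limiting distribution, and the same is true of the variance of decisions.

Diversity is introduced to keep agents from switching together. Yet each wait leaves one more agent at her threshold, and in this way the dynamics can restore exact coordination within a finite group, however widely the preferences were scattered. It would be interesting to find the smallest memory at which the limit is lost, and to learn whether other systems of agents with cumulative scores assemble such groups.

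\end{document}
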